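\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A Short Proof of the Tracking Bound for Dynamic ESOM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the tracking guarantee for dynamic ESOM, the decentralized second-order method of Mokhtari, Shi, Ling, and Ribeiro for time-varying consensus optimization. The guarantee says that a weighted primal-dual error approaches, at a linear rate, a bound proportional to the drift of the optimum. Its original proof imports a one-step contraction from the analysis of the static method. We give a short self-contained proof. Each step is an exact linear relation whose coefficients lie in a fixed compact set. It is therefore enough to check that the error strictly decreases, and one identity shows that it does. The proof does not need Lipschitz Hessians and allows a wider range of parameters than the static analysis. Two-node examples show that the printed statement requires two corrections, both of which come from the static analysis: a lower bound on the proximal coefficient and an exchange of the weights in the norm.
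\end{abstract}

\section{Introduction}

We study a connected network of $n\ge2$ nodes in which node $i$ learns a strongly convex cost $f_{i,t}:\reals^p\to\reals$ at each time $t$. Using only communication between neighbors, the nodes try to follow the moving minimizer
\begin{equation}\label{prob}
\tilde x_t^*:=\argmin_{\tilde x\in\reals^p}\ \sum_{i=1}^n f_{i,t}(\tilde x).
\end{equation}

When the costs do not change, \eqref{prob} can be solved by the exact second-order method (ESOM) \cite{static}. It approximates the proximal method of multipliers \cite{rock} with the truncated Hessian inverse of Network Newton \cite{nn}. The proof of linear convergence in \cite{static} first bounds the approximation error, using spectral estimates from \cite{nn}. It then applies the interpolation inequality for smooth strongly convex functions, estimates the dual error, and matches coefficients with the help of three auxiliary constants. Related Newton-type methods are analyzed in \cite{nt,druid,indo}, and a general class of approximate multiplier methods in \cite{amm}. The proof in \cite{nt}, for instance, again ends with a dual estimate and a matching of coefficients. A short proof is known for first-order primal-dual iterations \cite{as}, but it is written for constant scalar stepsizes, whereas ESOM scales its step by a matrix that changes at every iteration.

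When the costs change, one takes a single step per time slot and bounds the tracking error, as Ling and Ribeiro did for ADMM \cite{lr}. Mokhtari, Shi, Ling, and Ribeiro do this for ESOM in Theorems 1 and 2 of \cite{dyn}. The difficulty of those theorems lies in their Lemma 1, a one-step contraction for which the reader is sent to the proof of \cite[Theorem 2]{static}. Two features of that theorem were lost in the transfer. It requires the proximal coefficient $\eps$ to be large enough, and its norm puts the weight $\alpha\eps$ on the primal error, while \cite{dyn} puts it on the dual error. Either change makes \cite[Theorem 1]{dyn} false. We therefore state the results with a lower bound on $\eps$, weaker than the one in \cite{static}, and with the weights of \cite{static}. We also recover the steady state bounds with the weights printed in \cite{dyn}.

Our aim is to prove these results from scratch by a simpler route. We write a step as an exact linear relation with coefficients in a compact set that does not depend on time. Strict decrease of the error then implies uniform contraction. This removes the interpolation inequality, the estimate of the dual error, the auxiliary constants, and the matching of coefficients. The individual tools are standard. The Lyapunov function and its expansion come from the proximal method of multipliers \cite{rock,static}. Averaged Hessians are used for primal-dual dynamics in \cite{ql}, and compactness is a familiar way to make a strict inequality uniform. The passage from contraction to tracking is that of \cite{lr,dyn}.

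We first recall the constrained form of \eqref{prob} (Section \ref{sec:problem}) and the algorithm (Section \ref{sec:esom}). We then prove the contraction and state the tracking bounds (Section \ref{sec:conv}). Examples show that both corrections are needed and that the bound on $\eps$ is asymptotically sharp (Section \ref{sec:ex}). A summary ends the paper (Section \ref{sec:concl}).

\medskip\noindent{\bf Notation.} We write $[x;v]$ for stacked vectors and $\one$ for the all-ones vector. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|u\|_G:=(u^TGu)^{1/2}$. The relation $P\preceq Q$ means that $P$ and $Q$ are symmetric and $Q-P$ is positive semidefinite.

\section{Problem formulation}\label{sec:problem}

Let $W\in\reals^{n\times n}$ be the weight matrix of the network. Its entries $w_{ij}$ are nonnegative, and
\[
W=W^T,\qquad W\one=\one,\qquad \operatorname{null}(I-W)=\operatorname{span}(\one).
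\]
Put $Z:=W\otimes I_p$. The matrix $I-Z$ is positive semidefinite by diagonal dominance. Let $\gamma$ be its smallest nonzero eigenvalue and let $A:=(I-Z)^{1/2}$, so that
\begin{equation}\label{gap}
\|Av\|\ge\sqrt\gamma\,\|v\|\qquad\text{for all }v\in\range(A).
\end{equation}
For $x=[x_1;\dots;x_n]$ set $f_t(x):=\sum_i f_{i,t}(x_i)$. The null space of $A$ consists of the vectors with equal blocks. Hence \eqref{prob} amounts to minimizing $f_t(x)$ subject to $Ax=0$, with solution $x_t^*:=[\tilde x_t^*;\dots;\tilde x_t^*]$. The blocks of $\nabla f_t(x_t^*)$ sum to zero, so this gradient lies in $\range(A)$. There is thus a unique $v_t^*\in\range(A)$ such that
\begin{equation}\label{kkt}
\nabla f_t(x_t^*)+Av_t^*=0,\qquad Ax_t^*=0.
\end{equation}

\section{Dynamic ESOM}\label{sec:esom}

Fix $\alpha>0$, $\eps>0$, and an integer $K\ge0$. With $Z_d$ the diagonal part of $Z$, define
\[
H_t:=\nabla^2f_t(x_{t-1})+\alpha A^2+\eps I,\qquad
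B:=\alpha(I-2Z_d+Z),\qquad D_t:=H_t+B.
\]
Here $H_t$ is the Hessian of the proximal augmented Lagrangian, and $D_t$ is block diagonal and positive definite. The method replaces $H_t^{-1}$ by the truncated series
\begin{equation}\label{series}
\hat H_t^{-1}:=D_t^{-1/2}\big(I+X_t+\dots+X_t^K\big)D_t^{-1/2},
\qquad X_t:=D_t^{-1/2}BD_t^{-1/2},
\end{equation}
and performs the updates
\begin{align}
x_t&=x_{t-1}-\hat H_t^{-1}\big[\nabla f_t(x_{t-1})+Av_{t-1}+\alpha A^2x_{t-1}\big],\label{primal}\\
v_t&=v_{t-1}+\alpha Ax_t.\label{dual}
\end{align}
The decentralized implementation in \cite{dyn} stores $Av_t$ and starts from zero. We allow any $x_0$ and any $v_0\in\range(A)$. By \eqref{dual}, every $v_t$ then lies in $\range(A)$.

\section{Convergence Analysis}\label{sec:conv}

We now bound the distance from $u_t:=[x_t;v_t]$ to $u_t^*:=[x_t^*;v_t^*]$. Only the first of the two assumptions of \cite{dyn} is needed.

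\begin{assumption}\label{ass}
Each $f_{i,t}$ is twice differentiable, and $mI\preceq\nabla^2f_{i,t}\preceq MI$ everywhere, with constants $0<m\le M<\infty$ independent of $i$ and $t$.
\end{assumption}

Define
\[
b:=2\alpha\max_i(1-w_{ii}),\qquad \rho:=\frac{b}{b+m+\eps},\qquad \Gamma:=M-m+b\rho^K.
\]
Our condition on the proximal coefficient is
\begin{equation}\label{cond}
\Gamma^2<2m\eps .
\end{equation}
It holds for every network and every $K$ once $\eps>(M-m+2\alpha)^2/(2m)$. Errors are measured with the matrix
\[
G:=\diag\big(I,(\alpha\eps)^{-1}I\big),
\]
which is the weight matrix of \cite{static}, scaled so that the primal block has weight one. The first lemma puts a step of the method in linear form.

\begin{lemma}\label{lem:linear}
Suppose that Assumption \ref{ass} holds. Fix $t\ge1$ and set $y:=x_t-x_t^*$, $z:=v_t-v_t^*$, and $s:=x_{t-1}-x_t$. Then there are matrices $F$ and $R$ such that
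\begin{equation}\label{linear}
Az=(\eps I+R)s-Fy,\qquad z\in\range(A),\qquad mI\preceq F\preceq MI,\qquad \|R\|\le\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Averaging $\nabla^2f_t$ along segments gives symmetric matrices $F$ and $F'$, with eigenvalues in $[m,M]$, such that
\[
\nabla f_t(x_t)-\nabla f_t(x_t^*)=Fy,\qquad \nabla f_t(x_{t-1})-\nabla f_t(x_t)=F's.
\]
By \eqref{dual} and \eqref{kkt}, the update \eqref{primal} then reads $\hat H_ts=F's+Fy+Az+\alpha A^2s$. This is the equation in \eqref{linear} with
\begin{equation}\label{R}
R:=\big(\nabla^2f_t(x_{t-1})-F'\big)+\big(\hat H_t-H_t\big).
\end{equation}

The first summand has norm at most $M-m$. For the second, note that a row of $B$ belonging to node $i$ has diagonal entry $\alpha(1-w_{ii})$ and nonnegative off-diagonal entries with the same sum. Hence $0\preceq B\preceq bI$. It follows that $D_t\succeq(m+\eps)I+B\succeq B/\rho$, so $0\preceq X_t\preceq\rho I$, as in \cite{nn}. For $0\le\lambda\le\rho$,
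\[
\frac1{1+\dots+\lambda^K}-(1-\lambda)=\frac{\lambda^{K+1}}{1+\dots+\lambda^K}\in[0,\rho^K\lambda].
\]
Applying this to $X_t$ and multiplying by $D_t^{1/2}$ on both sides gives $0\preceq\hat H_t-H_t\preceq\rho^KB\preceq b\rho^KI$.
\end{proof}

The conditions in \eqref{linear} no longer involve $t$ or the costs, and they are homogeneous in $(y,z,s)$. This leads to the contraction, which takes the place of \cite[Lemma 1]{dyn}.

\begin{lemma}\label{lem:contract}
If Assumption \ref{ass} and \eqref{cond} hold, there is $\delta>0$, depending only on $m$, $M$, $\alpha$, $\eps$, $\Gamma$, and $A$, such that for all $t\ge1$
\begin{equation}\label{contract}
\|u_t-u_t^*\|_G\le\frac1{\sqrt{1+\delta}}\,\|u_{t-1}-u_t^*\|_G.
\end{equation}
\end{lemma}

\begin{proof}
Let $E(y,z):=\eps\|y\|^2+\|z\|^2/\alpha=\eps\|[y;z]\|_G^2$. In the notation of Lemma \ref{lem:linear},
\[
u_t-u_t^*=[y;z],\qquad u_{t-1}-u_t^*=[y+s;\,z-\alpha Ay].
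\]
For any solution $(F,R,y,z,s)$ of \eqref{linear}, the decrease $Q:=E(y+s,z-\alpha Ay)-E(y,z)$ equals
\begin{align}
Q&=\eps\|s\|^2+2y^T(\eps s-Az)+\alpha\|Ay\|^2\nonumber\\
&=\eps\|s\|^2-2y^TRs+2y^TFy+\alpha\|Ay\|^2.\label{identity}
\end{align}
Thus $Q\ge\eps\|s\|^2-2\Gamma\|y\|\|s\|+2m\|y\|^2$. By \eqref{cond}, $Q>0$ unless $y=s=0$, and in that case \eqref{linear} forces $z=0$ as well.

The solutions of \eqref{linear} with $\|[y;z;s]\|=1$ form a compact set, on which $E(y,z)/Q$ is therefore continuous. Call its maximum $1/\delta$. By homogeneity, $Q\ge\delta E(y,z)$ for every solution of \eqref{linear}, which gives \eqref{contract}.
\end{proof}

Both sides of \eqref{contract} refer to the optimum at time $t$. Accounting for the motion of the optimum gives the main theorem.

\begin{thm}\label{thm:step}
Let $u_t$ be generated by \eqref{primal}--\eqref{dual}, and define the drift
\[
d_t:=\|x_t^*-x_{t-1}^*\|+\frac{\|\nabla f_t(x_t^*)-\nabla f_{t-1}(x_{t-1}^*)\|}{\sqrt{\alpha\eps\gamma}}.
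\]
If Assumption \ref{ass} and \eqref{cond} hold, then with $\delta$ from Lemma \ref{lem:contract} and for all $t\ge1$,
\begin{equation}\label{step}
\|u_t-u_t^*\|_G\le\frac{\|u_{t-1}-u_{t-1}^*\|_G+d_t}{\sqrt{1+\delta}}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

Iterating \eqref{step} bounds the error in steady state.

\begin{thm}\label{thm:steady}
Under the hypotheses of Theorem \ref{thm:step}, and with $d_{\max}:=\sup_{t\ge1}d_t$,
\begin{equation}\label{steady}
\limsup_{t\to\infty}\|u_t-u_t^*\|_G\le\frac{d_{\max}}{\sqrt{1+\delta}-1}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix \ref{app:steady}.
\end{proof}

The matrix $G^\circ$ and the drift $d_t^\circ$ printed in \cite{dyn} are obtained from $G$ and $d_t$ by replacing $\alpha\eps$ with its reciprocal. The two versions agree when $\alpha\eps=1$. For other values, the steady state bounds hold in either version.

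\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:step}, the right side of \eqref{steady} also bounds $\limsup_t\|x_t-x_t^*\|$. Both bounds remain true with $G^\circ$, $d_t^\circ$, and $\delta^\circ$ in place of $G$, $d_t$, and $\delta$, where $\delta^\circ>0$ is given by
\[
\sqrt{1+\delta^\circ}-1=\min\{\alpha\eps,(\alpha\eps)^{-1}\}\big(\sqrt{1+\delta}-1\big).
\]
\end{corollary}

\begin{proof}
Both weighted norms dominate the norm of the primal block. The rest follows from \eqref{steady}, since $\|\cdot\|_{G^\circ}\le\max\{1,\alpha\eps\}\|\cdot\|_G$ and $d_t\le\max\{1,(\alpha\eps)^{-1}\}\,d_t^\circ$.
\end{proof}

The next two remarks are not needed for the proofs. They show that the shorter argument gives up neither the parameter range nor the rate.

\begin{remark}[Range of parameters]\label{rem:range}
The number $\Gamma$ enters only through the bound $\|R\|\le\Gamma$, so any bound valid along the run can replace it. If the Hessians are $L$-Lipschitz, the first summand in \eqref{R} has norm at most $L\|s\|/2$. Since $b\rho^K=(m+\eps+b)\rho^{K+1}$, we get
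\[
\|R\|\le\Gamma_t:=\min\Big\{2M,\frac L2\|x_t-x_{t-1}\|\Big\}+(M+\eps+b)\rho^{K+1}.
\]
This $\Gamma_t$ is the error constant of \cite[Lemma 3]{static}. Theorem 2 of \cite{static} picks an auxiliary constant between $(m+M)/(2mM)$ and $\eps/\Gamma_t^2$, so it requires $\Gamma_t^2<2m\eps M/(m+M)$. Whenever this holds for all $t$, condition \eqref{cond} holds with $\Gamma=\sup_t\Gamma_t$. Our results therefore cover every case to which the argument invoked in \cite{dyn} applies.
\end{remark}

\begin{remark}[Size of $\delta$]\label{rem:rate}
By construction, $\delta$ is the best constant for the system \eqref{linear}, so no estimate based on \eqref{linear} alone can improve it. It is nondecreasing in $K$, because $\Gamma$ decreases with $K$ and the compact set shrinks. An explicit bound is also easy to obtain. Put $J:=\eps\|s\|^2+2y^TFy$ and $\theta:=\Gamma/\sqrt{2m\eps}<1$. Then $2\Gamma\|y\|\|s\|\le\theta J$, so \eqref{identity} gives $Q\ge(1-\theta)J$. Moreover $\|y\|^2\le J/(2m)$, while \eqref{gap}, \eqref{linear}, and the Cauchy--Schwarz inequality give
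\[
\gamma\|z\|^2\le\Big((\eps+\Gamma)\|s\|+\sqrt{M\,y^TFy}\Big)^2\le\Big(\frac{(\eps+\Gamma)^2}{\eps}+\frac M2\Big)J.
\]
Consequently, whatever the dimensions $n$ and $p$,
\[
\delta\ge(1-\theta)\left[\frac{\eps}{2m}+\frac1{\alpha\gamma}\Big(\frac{(\eps+\Gamma)^2}{\eps}+\frac M2\Big)\right]^{-1}.
\]
\end{remark}

\section{Examples}\label{sec:ex}

This section shows that the statements printed in \cite{dyn} cannot be proved without correction. Take $n=2$, $p=1$, and $W=\frac12\one\one^T$, and put $a:=[1;-1]$. Then $A\one=0$, $Aa=a$, and $B=\alpha W$. If both local Hessians equal $h$, then $D_t=(h+\eps+\alpha)I$. In that case $\one$ is an eigenvector of $\hat H_t$, and $\hat H_ta=(h+\eps+\alpha)a$ for every $K$. The costs below do not depend on time, so the drift is zero. They satisfy both assumptions of \cite{dyn}.

\begin{example}[A condition on $\eps$ is needed]
Fix any $\alpha$, $\eps$, and $K$. Let $\eta$ be the eigenvalue of $\hat H_t$ on $\one$ when $h=1$. Since $\hat H_t\succeq H_t$, we have $\eta>1$. Give both nodes the cost
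\[
\phi(x)=\eta(x-\pi)^2+(2\eta-1)\cos x.
\]
Its minimizer is $\pi$, and $1\le\phi''\le4\eta-1$. At $x=0$ and $x=2\pi$ we have $\phi''(x)=1$ and $\phi'(x)=2\eta(x-\pi)$. Starting from $u_0=0$, the dual iterate stays at zero and $x_t$ alternates between $0$ and $2\pi\one$. The error never decreases, so \eqref{step} and \eqref{steady} fail for every $\delta>0$, with either $G$ or $G^\circ$.
\end{example}

\begin{example}[The weights must be exchanged]
Give the nodes the costs $\frac12(x-1)^2$ and $\frac12(x+1)^2$, so that $u^*=[0;a]$. Start from $u_0=0$ and put $c:=1+\eps+\alpha$. Then $u_1-u^*=[a;-(1+\eps)a]/c$, and
\[
\|u_1-u^*\|_{G^\circ}^2-\|u_0-u^*\|_{G^\circ}^2=\frac2{c^2}\Big(1-\alpha^2\eps(2+2\eps+\alpha)\Big).
\]
For any $\eps$ and all small $\alpha$ this is positive, although \eqref{cond} holds because $\Gamma\le\alpha$. So \eqref{step} is false with $G^\circ$ in place of $G$, however large $\eps$ is.
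\end{example}

\begin{example}[Condition \eqref{cond} is sharp as $\alpha\to0$]
Suppose that $(M-m)^2>(2m+\alpha)\eps$, and choose $\mu\in(m,M)$ with $(M-\mu)^2>(2\mu+\alpha)\eps$. Give both nodes a smooth even cost $\phi$ with Lipschitz second derivative, $m\le\phi''\le M$, $\phi''(1)=M$, and $\phi'(1)=\mu$. Then $u^*=0$. From $u_0=[a;\nu a]$ we obtain
\[
x_1=\xi a,\qquad v_1=\big((M+\eps)\sigma-\mu\big)a,\qquad\text{where}\quad \sigma=1-\xi=\frac{\mu+\nu+\alpha}{M+\eps+\alpha}.
\]
Expanding as in \eqref{identity},
\[
E(x_0,v_0)-E(x_1,v_1)=2\big[\eps\sigma^2-2(M-\mu)\sigma\xi+(2\mu+\alpha)\xi^2\big].
\]
This form is negative at some $\sigma,\xi>0$, which we may scale so that $\sigma+\xi=1$ and then realize by a choice of $\nu$. Hence Theorem \ref{thm:step}, with its arbitrary starting point, requires $\eps\ge(M-m)^2/(2m+\alpha)$. It holds for $\eps>(M-m+2\alpha)^2/(2m)$, and the two thresholds have the same limit as $\alpha\to0$.
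\end{example}

\section{Conclusions}\label{sec:concl}

We gave a self-contained proof of the tracking bounds for dynamic ESOM. A step of the method satisfies a linear relation with coefficients in a fixed compact set. One identity shows that the error strictly decreases when $\Gamma^2<2m\eps$, and compactness turns this into a uniform contraction. The argument covers the full parameter range of the static analysis and does not use Lipschitz continuity of the Hessians. The lower bound on $\eps$ and the order of the weights, in which our statements differ from the printed ones, cannot be dispensed with.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:step}}\label{app:step}

Subtracting \eqref{kkt} at times $t$ and $t-1$ and using \eqref{gap} gives
\[
\sqrt\gamma\,\|v_t^*-v_{t-1}^*\|\le\|\nabla f_t(x_t^*)-\nabla f_{t-1}(x_{t-1}^*)\|.
\]
Hence $\|u_t^*-u_{t-1}^*\|_G\le d_t$, and so $\|u_{t-1}-u_t^*\|_G\le\|u_{t-1}-u_{t-1}^*\|_G+d_t$. Inserting this in \eqref{contract} yields \eqref{step}. \qed

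\subsection{Proof of Theorem \ref{thm:steady}}\label{app:steady}

We may assume that $d_{\max}<\infty$. Put $e_t:=\|u_t-u_t^*\|_G$ and $\bar e:=d_{\max}/(\sqrt{1+\delta}-1)$. Since $\bar e=(\bar e+d_{\max})/\sqrt{1+\delta}$, inequality \eqref{step} gives $e_t-\bar e\le(e_{t-1}-\bar e)/\sqrt{1+\delta}$. Therefore $e_t\le\bar e+(1+\delta)^{-t/2}(e_0-\bar e)$, and \eqref{steady} follows. \qed

\end{document}
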